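# Optimal time partitions for a class of constrained control problems with infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract** A discounted infinite horizon problem with linear autonomous dynamics, separable convex cost, and convex control and state constraints is considered, in which the control may be changed at only $N$ dates. Stabilisability, a uniform Slater condition, and the existence of an optimal control with bounded trajectory are assumed. It is shown that the dates $t_k=k/(N+1-k)$, which depend on none of the data, lose only $O(N^{-2})$ against permanent control.

For a quadratic control cost, a continuously differentiable state cost, and polyhedral constraints, the limit of $N^2$ times the smallest possible loss is determined. It obeys a cube-root law that involves the speed of the optimal control and also the shadow prices of the state constraints. Finally, for partitions whose last date is $O(\ln N)$, such as those that divide the discount factor equally, no positive order of convergence holds for all problems in the class.

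**Keywords** Optimal control, infinite horizon, piecewise constant control, time partition, state constraint, global warming

**MSC (2020)** 49M25, 49N10, 93C57, 91B76

## 1 Introduction

Discounted control problems are often solved with piecewise constant controls, and economic policies are often carried out that way. If only $N$ revisions are allowed on an infinite time interval, one has to decide when to make them. Emmrich and Schmitt [8] computed such controls for a model of global warming. They found that dates with equal differences $\mathrm e^{-rt_k}-\mathrm e^{-rt_{k+1}}$, where $r$ is the discount rate, do much better than equidistant ones, and they pointed to the problem of finding an optimal time partition. We study this problem, allowing also pointwise state constraints such as a cap on the temperature.

Let $U\subset\mathbb R^p$ be compact and convex, and let $X\subseteq\mathbb R^d$ be closed and convex. Let $g:U\to\mathbb R$ be convex and continuous, and let $z:\mathbb R^d\to\mathbb R$ be convex. The trajectory of a measurable control $u$ is the solution to
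$$\dot x=Ax+Bu+b,\qquad x(0)=x_0 .$$
A control is *admissible* if it has values in $U$ and its trajectory is bounded and stays in $X$. We consider

**Problem 1.1** *For given $r>0$, minimise*
$$J(u):=\int_0^\infty \omega(t)\big(g(u(t))+z(x(t))\big)\,dt,\qquad \omega(t):=\mathrm e^{-rt},$$
*over all admissible controls.*

Let $V$ be the optimal value. A partition $\Delta$ with $N$ dates is given by
$$0=t_0<t_1<\dots<t_N<t_{N+1}=\infty,\qquad \tau_k:=t_{k+1}-t_k .$$
The intervals $[t_k,t_{k+1})$ are called cells, and a step function is a function that is constant on each cell. We write $V_\Delta$ for the infimum of $J$ over the admissible step functions, and $V_N$ for the infimum of $V_\Delta$ over all partitions with $N$ dates. Thus $V\le V_N\le V_\Delta$, and $V_N$ does not increase with $N$.

The following assumptions are made throughout.

(A1) The pair $(A,B)$ is stabilisable.

(A2) There are $\delta>0$ and an admissible control $\hat u$, with trajectory $\hat x$, that has *margin* $\delta$. This means that for all $t$, the closed balls of radius $\delta$ around $\hat u(t)$ and $\hat x(t)$ lie in $U$ and $X$, respectively.

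(A3) There is an optimal control $u^*$, with trajectory $x^*$.

If $A$ is Hurwitz or $X$ is bounded, (A3) follows from (A2) by weak compactness. In Section 4, we also assume

(A4) It is $g(u)=\frac\alpha2|u|^2$ with $\alpha>0$, the function $z$ is continuously differentiable, $U$ is a polytope, and $X=\{x: s_i(x)\ge0,\ i=1,\dots,q\}$ with $s_i(x)=s_i(0)-c_i^{\mathsf T}x$, $c_i\neq0$, and $q\ge0$.

Nothing is assumed about the order of the state constraints, their independence, or the number of junction points.

We prove three results.

- Under (A1)–(A3), the partition $t_k=k/(N+1-k)$ gives $V_\Delta-V=O(N^{-2})$ (Theorem 3.1). Only the constant depends on the problem.
- Under (A1)–(A4),
$$\lim_{N\to\infty}N^2(V_N-V)=\frac1{24}\sup_{\mu}\Big(\int_0^\infty\Theta_\mu^{1/3}\,dt\Big)^3,\qquad \Theta_\mu=\alpha\,\omega\,|\dot u^*|^2+\sum_{i=1}^q m_i\,\varphi\big(c_i^{\mathsf T}B\dot u^*\big) \tag{1.1}$$
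(Theorem 4.1). Here $\mu$ ranges over the shadow prices of the state constraints, and $m_i$ is the density of the absolutely continuous part of $\mu_i$. Moreover, $\varphi(a):=a^++2a^-$ with $a^\pm:=\max(\pm a,0)$.
- Partitions with $t_N=O(\ln N)$ can converge more slowly than any prescribed negative power of $N$, even if $A$ is Hurwitz (Theorem 5.1).

The cube-root law originates in quantisation theory (cf. [12]). Bini and Buttazzo [2] proved the asymptotic optimality of the sampling density $|\dot u^*|^{2/3}$ for the first order linear quadratic regulator. The closest result known to us is due to Colombo, Ibeas, and Balaguer [6], who obtain (1.1) with only the first term of $\Theta_\mu$ for multivariable bilinear systems. They work on a finite horizon, without state constraints, near an optimal control that is $C^2$, interior, and has nowhere vanishing derivative. To our knowledge, the second term of $\Theta_\mu$ is new. Its weights $1$ and $2$ are those known from circumscribed and inscribed polygons (cf. [13]).

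Second order estimates on a finite horizon without state constraints go back to Veliov [15]. Bourdin and Trélat [5] prove convergence of sampled nonlinear problems and leave running state constraints open. Euler's method under first order state constraints is analysed in [3], [7]. For time aggregation in economics, see [1], [14]. The substitution $t=\sigma/(1-\sigma)$ behind our partition is familiar from pseudospectral methods (cf. [10]). We also use Goh's transformation [11], and we combine smoothing with Jensen's inequality as is done for other nonsmooth convex problems (cf. [16]).

In what follows, $C$ denotes constants that depend only on the data, $\hat u$, and $u^*$, unless stated otherwise. We write $P$ for averaging over cells, and we set
$$\beta(t):=\tfrac12(t-t_k)(t_{k+1}-t),\qquad \tau(t):=\tau_k\qquad\text{for } t\in[t_k,t_{k+1}),\ k<N .$$
Note that $0\le\beta\le\tau^2/8$ and $P\beta=\tau^2/12$.

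## 2 Averaging and correction of controls

Cell averages of a merely measurable control disturb the state to first order. We therefore smooth the control beforehand, with a diffusion coefficient that compensates for the irregularity of the partition.

**Lemma 2.1** *Let $I=[t_i,t_j]$ with $i<j\le N$. Let $H:I\to(0,1]$ be nondecreasing with Lipschitz constant at most $1/3$, and let $\tau_k\le H(t_k)$ for $i\le k<j$. There is a linear operator $S$ from $C(I)$ into the continuous piecewise linear functions with the following properties.*

*(i) It is $SW(t)=\int W\,d\nu_t$, where $\nu_t$ is a probability measure on $I$ with mean $t$ and variance at most $10H(t)^2$. At the end points of $I$, $SW=W$.*

*(ii) For $w\in L^\infty(I)$ with primitive $W$, let $\Pi w:=(SW)'$. Then $\Pi$ preserves constants and nonnegativity.*

*(iii) The functions $\xi_w:=SW-W$ and $\eta_w(t):=\int_{t_i}^t\xi_w$ satisfy*
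$$|\xi_w(t)|\le4H(t)\|w\|_\infty,\qquad |\eta_w(t)|\le6H(t)^2\|w\|_\infty .$$

**Proof** The function $\Psi:=H^2-\beta$ is positive and Lipschitz continuous. Let $Y$ solve
$$Y-\Psi Y''=W\ \text{ in } I,\qquad Y=W\ \text{ at the end points of } I,$$
and let $SW$ be the piecewise linear interpolant of $Y$. By the maximum principle, $S$ is well defined and positive, and it reproduces affine functions. This gives $\nu_t$ and its mean.

Fix $t$, and let $W(\sigma)=(\sigma-t)^2$ and $\Phi=2W+8H(t)^2$. Since $4\Psi\le4H^2\le 8H(t)^2+\frac89W$, we have $\Phi-\Psi\Phi''\ge W$. Hence $Y\le\Phi$. At the end points of the cell containing $t$, it is $\Phi\le10H(t)^2$. This proves (i).

For Lipschitz continuous $W$, the function $v:=Y'$ satisfies $v-(\Psi v')'=w$, and $\Psi v'=Y-W$ vanishes at the end points of $I$. Testing with $v^-$ shows that $w\ge0$ implies $v\ge0$. Constants are reproduced, and so $\|v\|_\infty\le\|w\|_\infty$. Since $\Pi w=Pv$, (ii) follows.

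The bound for $\xi_w$ follows from (i). The error formula for the trapezoidal rule gives $\int(SW-Y)=\int\beta v'$ on each cell. Together with $Y-W=\Psi v'$, this yields
$$\eta_w(t_k)=\int_{t_i}^{t_k}H^2v'\,dt=\big[H^2v\big]_{t_i}^{t_k}-\int_{t_i}^{t_k}(H^2)'v\,dt .$$
As $H$ is nondecreasing, $|\eta_w(t_k)|\le2H(t_k)^2\|w\|_\infty$. Inside a cell, at most $4H(t)^2\|w\|_\infty$ is added. #

We apply $S$ and $\Pi$ componentwise. Testing with affine functions shows that the estimates remain valid and that, for $u$ with values in $U$,
$$\Pi u\in U,\qquad g(\Pi u)\le\Pi(g\circ u). \tag{2.1}$$

**Lemma 2.2** *There is $h_0\in(0,1]$ with the following property. Let all cells meeting $[0,T+1]$ have length at most $h_0$. Let $y(0)=x_0$ and $\dot y=Ay+Bu+b+f$, where $f$ is bounded and vanishes for $t>T$. Then there is a step function $w$ such that the trajectory $x$ of $u+w$ satisfies*
$$|x(t)-y(t)|+|w(t)|\le C\sup_{\sigma\le t}|f(\sigma)|\qquad\text{for all } t\ge0 .$$

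**Proof** Let $Q$ be the spectral projection of $A$ belonging to the eigenvalues with nonnegative real part. By (A1), the system projected by $Q$ is controllable. So there is a linear map $v\mapsto w_v\in C^1([0,1])$ on the range of $Q$ with
$$\int_0^1\mathrm e^{-tA}QBw_v(t)\,dt=v .$$
For $\sigma\in[0,T]$, replace $w_v(\cdot-\sigma)$ by its averages on the cells contained in $[\sigma,\sigma+1]$, and by zero elsewhere. This changes the integral by at most $Ch_0|v|$. For small $h_0$, the perturbed map is thus invertible with uniformly bounded inverse.

Hence, for every $v\in\mathbb R^d$, there is a step function $w_{\sigma,v}$, supported in $[\sigma,\sigma+1]$ and bounded by $C|v|$, that steers $\dot e=Ae+Bw$ from $e(\sigma)=v$ into the kernel of $Q$. It is linear in $v$ and measurable in $\sigma$. The corresponding solution is bounded by $C\mathrm e^{-\lambda(t-\sigma)}|v|$ with some fixed $\lambda>0$. The assertion follows by superposition, with $w:=\int_0^Tw_{\sigma,-f(\sigma)}\,d\sigma$. #

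**Lemma 2.3** *After decreasing $h_0$, there is $\hat T$ with the following property. If all cells meeting $[0,\hat T]$ have length at most $h_0$, then there is an admissible step function $\hat u_\Delta$ with margin $\delta/2$ whose trajectory $\hat x_\Delta$ is bounded by $C$.*

**Proof** A limit point $(x_s,u_s)$ of the time averages of $(\hat x,\hat u)$ satisfies $Ax_s+Bu_s+b=0$ and has margin $\delta$. With $\theta(t)=\min(1,t/T)$, the pair $(\tilde x,\tilde u):=(1-\theta)(\hat x,\hat u)+\theta(x_s,u_s)$ has margin $\delta$, too.

Take $\hat T=T+2$. The function $\xi(t):=\int_0^t(P\tilde u-\tilde u)$ is bounded by $Ch_0$ and vanishes for $t\ge T+1$. Moreover, $y:=\tilde x+B\xi$ solves
$$\dot y=Ay+BP\tilde u+b+\dot\theta\,(x_s-\hat x)-AB\xi .$$
By Lemma 2.2, there is a step function that differs from $P\tilde u$, and whose trajectory differs from $\tilde x$, by at most $C(1/T+h_0)$. It remains to choose $T$ large and $h_0$ small. #

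## 3 Convergence

For $h,\gamma>0$, let $H(t):=h\,\mathrm e^{\gamma t/2}$. We consider partitions with
$$\tau_k\le H(t_k)\qquad\text{for all } k\le N \text{ with } H(t_k)\le1. \tag{3.1}$$
Since $\tau_N=\infty$, this includes the requirement $H(t_N)>1$.

**Theorem 3.1** *Under (A1)–(A3), there are $\gamma,C>0$ such that $V_\Delta-V\le Ch^2$ for all sufficiently small $h$ and all partitions satisfying (3.1). In particular, for all sufficiently large $N$, the partition*
$$t_k=\frac{k}{N+1-k},\qquad k=0,\dots,N, \tag{3.2}$$
*gives $0\le V_\Delta-V\le C/N^2$.*

We prove a version in which an approximation on an initial interval is already given. This will be needed in Section 4.

**Proposition 3.1** *Under (A1)–(A3), there are $\gamma,C>0$ such that the following holds for every $T_0\ge0$ and all $h$ below a threshold depending on $T_0$.*

*Let $T_0$ be a node of $\Delta$. Let $\tau_k\le h_0$ for $t_k<T_0$, and let (3.1) hold for $t_k\ge T_0$. Let $u$ have values in $U$, and let its trajectory $x$ be bounded by $1+\sup|x^*|$ and lie in $X$ for $t\ge T_0$. For a step function $\bar u:[0,T_0)\to U$, set*
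$$\xi(t):=\int_0^t(\bar u-u),\qquad \eta(t):=\int_0^t\xi,\qquad y:=x+B\xi . \tag{3.3}$$
*Suppose that $\xi(T_0)=0$, and that $|\xi|\le1$ and $|\eta|+\operatorname{dist}(y,X)\le h^2$ on $[0,T_0]$. Then*
$$V_\Delta\le J(u)+\int_0^{T_0}\omega\,\big(g(\bar u)-g(u)+z(y)-z(x)\big)\,dt+Ch^2 . \tag{3.4}$$

**Proof** Let $\gamma\le\min(1,r)/2$ and $K\ge4/h_0^2$. Both will be fixed below, and until then $C$ does not depend on them. Define $T$ by $KH(T)^2=1$, and let $h$ be so small that $T\ge\max(T_0+1,\hat T)$. Then $H\le h_0$ on $[0,T+2]$, so all cells meeting this interval have length at most $h_0$. Let $t_j$ be the first node with $t_j\ge T$.

*Averaging.* Apply Lemma 2.1 on $I=[T_0,t_j]$, put $\bar u:=\Pi u$ there, and extend (3.3) to $I$. On $I$, we have $\xi=\xi_u$ and $\eta=\eta(T_0)+\eta_u$. If $W$ is a primitive of $u$, then
$$x(\sigma)=x(t)+(\sigma-t)(Ax(t)+b)+B\big(W(\sigma)-W(t)\big)+O(|\sigma-t|^2).$$
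Integration with respect to $\nu_t$ gives $|y-Sx|\le CH^2$ on $I$. Since $X$ is closed and convex, $Sx\in X$. Hence
$$|\xi|\le C,\qquad |\eta|+\operatorname{dist}(y,X)\le CH^2\qquad\text{on }[0,t_j]. \tag{3.5}$$

By (2.1), Jensen's inequality, and the local Lipschitz continuity of $z$, we have on $I$
$$g(\bar u)-g(u)\le\dot\xi_{g\circ u},\qquad z(y)-z(x)\le S(z\circ x)-z\circ x+CH^2=\xi_{(z\circ x)'}+CH^2 .$$
For bounded $w$, integration by parts gives
$$\int_I\omega\,\dot\xi_w=r\int_I\omega\,\xi_w,\qquad \int_I\omega\,\xi_w=\omega(t_j)\eta_w(t_j)+r\int_I\omega\,\eta_w .$$
Since $\omega H^2\le h^2\mathrm e^{-rt/2}$, Lemma 2.1 (iii) yields
$$\int_I\omega\,\big(g(\bar u)-g(u)+z(y)-z(x)\big)\,dt\le Ch^2 . \tag{3.6}$$

*Restoring admissibility.* We pass gradually to the control $\hat u_\Delta$ of Lemma 2.3. Let $\varepsilon:=\min(1,KH^2)$, and let $\bar\varepsilon:=\varepsilon(t_k)$ on the $k$th cell. Then
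$$0\le\dot\varepsilon\le\gamma\varepsilon,\qquad 0\le\varepsilon-\bar\varepsilon\le\gamma\varepsilon,\qquad \bar\varepsilon\ge\varepsilon/2,$$
and $\varepsilon=\bar\varepsilon=1$ for $t\ge t_j$. The function $\tilde y:=y+AB\eta$ solves $\dot{\tilde y}=A\tilde y+B\bar u+b-A^2B\eta$. Therefore
$$y^\varepsilon:=(1-\varepsilon)\tilde y+\varepsilon\hat x_\Delta,\qquad u^\varepsilon:=(1-\bar\varepsilon)\bar u+\bar\varepsilon\hat u_\Delta$$
are defined on $[0,\infty)$ and satisfy the state equation up to the defect
$$f=-(1-\varepsilon)A^2B\eta+\dot\varepsilon\,(\hat x_\Delta-\tilde y)+(\varepsilon-\bar\varepsilon)B(\hat u_\Delta-\bar u).$$
This defect vanishes for $t>t_j$. By (3.5), it is bounded by $C(\gamma+1/K)\varepsilon$.

As $\varepsilon$ is nondecreasing, Lemma 2.2 provides a step function $u_\Delta=u^\varepsilon+w$ whose trajectory satisfies $|x_\Delta-y^\varepsilon|+|w|\le C(\gamma+1/K)\varepsilon$. With $y^X$ the projection of $y$ onto $X$, and using (3.5) again, we can write
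$$u_\Delta=(1-\bar\varepsilon)\bar u+\bar\varepsilon(\hat u_\Delta+e_1),\qquad x_\Delta=(1-\varepsilon)y^X+\varepsilon(\hat x_\Delta+e_2),\qquad |e_1|+|e_2|\le C(\gamma+1/K).$$
Now fix $\gamma$ and $K$ such that the last bound is at most $\delta/2$. Then $u_\Delta$ is admissible.

For $t<t_j$, we have $g(u_\Delta)\le g(\bar u)+C\varepsilon$ by convexity, and $z(x_\Delta)\le z(y)+C\varepsilon$. For $t\ge t_j$, the running costs of $u_\Delta$ and $u$ differ by at most $C=C\varepsilon$. Since $\int_0^\infty\omega\varepsilon\le2Kh^2/r$, estimate (3.4) follows from (3.6). #

**Proof of Theorem 3.1** The first assertion is Proposition 3.1 with $T_0=0$ and $u=u^*$. For the partition (3.2) and $k<N$,
$$\tau_k=\frac{N+1}{(N-k)(N+1-k)}\le\frac{2(1+t_k)^2}{N+1}.$$
Take $h=\frac2N\sup_{t\ge0}(1+t)^2\mathrm e^{-\gamma t/2}$. Since $t_N=N$, condition (3.1) holds for large $N$. #

## 4 The optimal time partition

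In this section, (A4) is assumed as well. Let $C_0$ be the space of continuous functions $[0,\infty)\to\mathbb R^q$ that vanish at infinity. For $\psi\in C_0$, let $\mathcal V(\psi)$ be the optimal value when the state constraints are replaced by $s_i(x(t))\ge\psi_i(t)$.

The function $\mathcal V$ is convex, with $\mathcal V(0)=V$, and by (A2) it is bounded above near $0$. By standard convex analysis (cf. [4]), its subdifferential $\Lambda$ at $0$ is therefore a nonempty, convex, weak\* compact set of finite measures, and
$$\lim_{\sigma\downarrow0}\frac{\mathcal V(\sigma\psi)-V}{\sigma}=\max_{\mu\in\Lambda}\langle\mu,\psi\rangle,\qquad \langle\mu,\psi\rangle:=\sum_i\int\psi_i\,d\mu_i . \tag{4.1}$$
The elements of $\Lambda$ are the *shadow prices*. They are nonnegative, since $\mathcal V$ is monotone. With $\Theta_\mu$ from (1.1), we set
$$Z_\mu:=\int_0^\infty\Theta_\mu^{1/3}\,dt,\qquad Z:=\sup_{\mu\in\Lambda}Z_\mu .$$

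**Theorem 4.1** *Under (A1)–(A4), $u^*$ belongs to $H^1(0,T)$ for every $T$, the number $Z$ is finite, and*
$$\lim_{N\to\infty}N^2(V_N-V)=\frac{Z^3}{24}.$$
*Suppose in addition that $Z=Z_\mu>0$ for some $\mu\in\Lambda$. Then every sequence of partitions with $N$ dates and $N^2(V_\Delta-V)\to Z^3/24$ satisfies, for every $T>0$,*
$$\frac{\#\{k: t_k\le T\}}N\to\frac1Z\int_0^T\Theta_\mu^{1/3}\,dt . \tag{4.2}$$

**Proof** *Step 1: Growth and regularity.* Let $u$ be admissible and $\mu\in\Lambda$. Let $0<\theta<1$, and let $\chi:[0,\infty)\to[0,1]$ be continuous with compact support. The control $u^*+\theta(u-u^*)$ is feasible for $\psi_i=\theta\chi\, s_i(x)$. By strong convexity,
$$V+\langle\mu,\psi\rangle\le V+\theta\big(J(u)-V\big)-\theta(1-\theta)\frac\alpha2\int_0^\infty\omega|u-u^*|^2dt .$$
Dividing by $\theta$, and letting $\theta\downarrow0$ and $\chi\uparrow1$, we obtain
$$J(u)-V\ge\frac\alpha2\int_0^\infty\omega|u-u^*|^2dt+\sum_i\int s_i(x)\,d\mu_i . \tag{4.3}$$
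Taking $u=u^*$ shows that $\mu_i$ is concentrated on the contact set $\{t: s_i(x^*(t))=0\}$.

Apply Theorem 3.1 to two sufficiently long partitions, with dates $kh$ and $(k-\frac12)h$, respectively. By (4.3), each carries a step function at distance $O(h)$ from $u^*$ in $L^2(0,T+1)$. Any two points $t$ and $t+h/2$ lie in a common cell of one of these partitions. Hence $\|u^*(\cdot+h/2)-u^*\|_{L^2(0,T)}=O(h)$, and so $u^*\in H^1(0,T)$.

In particular, the functions $a_i:=-c_i^{\mathsf T}A\dot x^*$ are continuous. The second derivative of $s_i(x^*)$ vanishes almost everywhere on the contact set. Therefore
$$a_i=c_i^{\mathsf T}B\dot u^*\qquad\text{almost everywhere on the } i\text{th contact set}. \tag{4.4}$$

*Step 2: Cell averages.* Consider partitions of a bounded interval $I$ with $\tau=O(1/n)$. For $v\in H^1(I)$, let $\xi_P$ be the primitive of $Pv-v$ that vanishes at the nodes. Then, as $n\to\infty$,
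$$\int_I\omega|Pv-v|^2dt=\frac1{12}\int_I\omega\,\tau^2|\dot v|^2dt+o(n^{-2}), \tag{4.5}$$
$$n^2\Big(\xi_P-\frac{\tau^2}{12}\dot v\Big)\rightharpoonup0\quad\text{in }L^2(I). \tag{4.6}$$
For $v\in C^2$, this follows from Taylor's formula, which gives $\xi_P=\beta\dot v+O(n^{-3})$. It extends to $H^1$ by density, since Poincaré's inequality bounds both $n\|Pv-v\|_{L^2}$ and $n^2\|\xi_P\|_{L^2}$ by a multiple of $\|\dot v\|_{L^2}$.

*Step 3: Lower bound.* Let $u_N$ be admissible step functions with $N$ dates and $J(u_N)-V=O(N^{-2})$, and let $x_N$ be their trajectories. Let $I$ be a bounded interval containing at most $(\kappa+o(1))N$ of the dates. Denote by $R_N(I)$ the contribution of $I$ to the right-hand side of (4.3). We claim that for every $\theta>0$,
$$\liminf_{N\to\infty}N^2R_N(I)\ge\frac1{24(\kappa+\theta)^2}\Big(\int_I\Theta_\mu^{1/3}dt\Big)^3. \tag{4.7}$$

Insert the end points of $I$ and $\lceil\theta N\rceil$ equidistant points of $I$ as further nodes. Then $\tau=O(1/N)$ on $I$. The weight $\omega$ varies on each cell by a factor $1+O(1/N)$. So (4.5) gives
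$$\frac\alpha2\int_I\omega|u_N-u^*|^2dt\ge\frac1{24}\int_I\tau^2\alpha\,\omega|\dot u^*|^2dt-o(N^{-2}).$$

Next, fix $i$ and let $s:=s_i(x_N)\ge0$. On each cell, $s''=-c_i^{\mathsf T}A\dot x_N$ is bounded and Lipschitz continuous, uniformly in $N$. By (4.3), it converges to $a_i$ in $L^2(I)$. On each cell, let $\tilde a$ be the value of $s''$ of smallest modulus. Then $\tilde a\to a_i$ boundedly and in measure. We distinguish two cases on each cell.

- If $\tilde a>0$, then $s\ge\chi:=\frac{\tilde a}2(t-t')^2$, where $t'$ minimises $s$ on the closed cell.
- If $\tilde a\le0$, then $s\ge\chi:=|\tilde a|\beta$.

In both cases, $0\le\chi=O(N^{-2})$ and $P\chi\ge\tau^2\varphi(\tilde a)/24$. Since $Pm_i\to m_i$ in $L^1(I)$, we obtain
$$\int_Is\,d\mu_i\ge\int_I\chi\, m_i\,dt=\int_I(P\chi)\,m_i\,dt+o(N^{-2})\ge\frac1{24}\int_I\tau^2\varphi(a_i)\,m_i\,dt-o(N^{-2}).$$
With (4.4), it follows that $R_N(I)\ge\frac1{24}\int_I\tau^2\Theta_\mu\,dt-o(N^{-2})$. Hölder's inequality gives
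$$\Big(\int_I\Theta_\mu^{1/3}dt\Big)^3\le\int_I\tau^2\Theta_\mu\,dt\;\Big(\int_I\frac{dt}\tau\Big)^2 .$$
The last integral is the number of cells, which is at most $(\kappa+\theta+o(1))N$. This proves (4.7).

By Theorem 3.1, we may apply (4.7) to controls with $J(u_N)\le V_N+N^{-3}$, taking $\kappa=1$ and $I=[0,T]$. Letting $\theta\downarrow0$ and $T\to\infty$ shows that $Z<\infty$ and $\liminf N^2(V_N-V)\ge Z^3/24$.

*Step 4: Choice of a mesh.* Fix $T_0,\vartheta>0$. Let $\mathcal D$ be the linear space of all $\zeta\in C_c^\infty((0,T_0);\mathbb R^p)$ such that $u^*\pm\sigma\dot\zeta$ has values in $U$ for some $\sigma>0$. Let $\mathcal C$ be the convex set of pairs $(\phi,\zeta)$ with $\phi\in C([0,T_0])$ positive, $\zeta\in\mathcal D$, and
$$\int_0^{T_0}\phi^{-1/2}dt\le1,\qquad \Big\|\frac{\phi\,\dot u^*}{12}-\zeta\Big\|_{L^2(0,T_0)}\le\vartheta .$$
The cells will have length about $\sqrt\phi/n$, and $\zeta$ will cancel the drift (4.6). Define $\psi\in C_0$ by
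$$\psi_i:=\tfrac18\phi\,a_i^+-c_i^{\mathsf T}B\zeta\ \text{ on }[0,T_0],\qquad \psi_i(t):=\psi_i(T_0)\,(T_0+1-t)^+\ \text{ for }t>T_0 .$$
Note that $\psi_i\ge0$ on $[T_0,\infty)$. Set
$$F(\phi,\zeta,\mu):=\frac1{24}\int_0^{T_0}\phi\,\alpha\,\omega|\dot u^*|^2dt+\langle\mu,\psi\rangle .$$
We show that there is $(\phi,\zeta)\in\mathcal C$ with
$$\max_{\mu\in\Lambda}F(\phi,\zeta,\mu)\le\frac{Z^3}{24}+\vartheta . \tag{4.8}$$
The function $F$ is affine in $(\phi,\zeta)$, and it is affine and continuous on the compact convex set $\Lambda$. By the minimax theorem [9], $\inf_{\mathcal C}\max_\Lambda F=\max_\Lambda\inf_{\mathcal C}F$. So it suffices to prove $\inf_{\mathcal C}F\le Z_\mu^3/24$ for each fixed $\mu$.

Let $E\subset[0,T_0]$ be a Lebesgue null set that contains $0$ and $T_0$ and carries the singular parts of the $\mu_i$ on $[0,T_0]$. We first use measurable functions. For $L>0$, let $\phi_0$ be the multiple of $(\min(\Theta_\mu,L)+1/L)^{-2/3}$ with $\int_0^{T_0}\phi_0^{-1/2}=L/(L+1)$, and redefine it to be $1/L$ on $E$. By (4.4), $\Theta_\mu\in L^1(0,T_0)$, and hence
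$$\limsup_{L\to\infty}\int_0^{T_0}\phi_0\,\Theta_\mu\,dt\le Z_\mu^3 .$$
Let $\zeta_0:=\phi_0\dot u^*/12$ where $|\dot u^*|\le L'$ and $t\notin E$, and let $\zeta_0:=0$ elsewhere. Then $\zeta_0\to\phi_0\dot u^*/12$ in $L^2$ as $L'\to\infty$. From (4.4) and the identity $a^+/8-a/12=\varphi(a)/24$, we get by dominated convergence
$$\lim_{L'\to\infty}F(\phi_0,\zeta_0,\mu)=\frac1{24}\int_0^{T_0}\phi_0\,\Theta_\mu\,dt+O(1/L).$$

It remains to approximate $(\phi_0,\zeta_0)$ by elements of $\mathcal C$. Let $\nu$ be the sum of Lebesgue measure, the $\mu_i$, and a unit mass at $T_0$, restricted to $[0,T_0]$. The function $\phi_0$ is a $\nu$-almost everywhere limit of continuous functions with the same positive bounds.

For $\zeta_0$, consider a subset $\mathcal I$ of the finitely many inequalities defining $U$. Let $E_{\mathcal I}$ be the set of $t\in(0,T_0)$ at which exactly these are active at $u^*(t)$. Let $O_{\mathcal I}\supseteq E_{\mathcal I}$ be the open set on which all the others are inactive. Let $L_{\mathcal I}$ be the subspace orthogonal to the normals in $\mathcal I$. Then $\dot u^*\in L_{\mathcal I}$ almost everywhere on $E_{\mathcal I}$. Thus $\zeta_0\mathbf 1_{E_{\mathcal I}}$ is an $L^2(\nu)$ limit of functions in $C_c^\infty(O_{\mathcal I};L_{\mathcal I})\subseteq\mathcal D$.

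Summing over $\mathcal I$, we approximate $\zeta_0$ in $L^2(\nu)$ by elements of $\mathcal D$. Under these approximations, $F$ and both expressions in the definition of $\mathcal C$ converge. This proves (4.8).

*Step 5: Upper bound.* Take $(\phi,\zeta)$ from (4.8). By (4.1), there are $\sigma>0$ and a control $u^\sigma$ that is feasible for $\sigma\psi$ and satisfies $J(u^\sigma)\le V+\sigma(\max_\Lambda\langle\mu,\psi\rangle+\vartheta)$. For large $n$, let
$$u_n:=u^*+\frac{u^\sigma-u^*}{\sigma n^2},$$
with trajectory $x_n$. Then $u_n-u^*$ and $x_n-x^*$ are uniformly $O(n^{-2})$. By convexity,
$$s_i(x_n)\ge n^{-2}\psi_i,\qquad J(u_n)\le V+n^{-2}\big(\max_\Lambda\langle\mu,\psi\rangle+\vartheta\big). \tag{4.9}$$
In particular, $x_n\in X$ for $t\ge T_0$.

Divide $[0,T_0]$ into $\lceil n\int\phi^{-1/2}\rceil\le n$ cells on which $\phi^{-1/2}$ has equal integrals. Then $n^2\tau^2\to\phi$ uniformly. Put
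$$\bar u:=P(u_n-n^{-2}\dot\zeta).$$
Since $\zeta\in\mathcal D$, this function has values in $U$ for large $n$. Define $\xi,\eta,y$ by (3.3) with $u=u_n$. Then $\xi=-n^{-2}\zeta$ at the nodes, so $\xi(T_0)=0$. Moreover, $\xi\to0$ uniformly and $\dot\xi=Pu^*-u^*+O(n^{-2})$. By (4.6),
$$n^2\xi\rightharpoonup\frac{\phi\,\dot u^*}{12}-\zeta\ \text{ in } L^2(0,T_0),\qquad\text{and hence}\qquad \limsup_{n\to\infty} n^2\|\eta\|_\infty\le\sqrt{T_0}\,\vartheta . \tag{4.10}$$

At the nodes, (4.9) gives $s_i(y)\ge n^{-2}\phi\,a_i^+/8$. Inside a cell, $\dot y=Ax_n+B\bar u+b$, so the second derivative of $s_i(y)$ is $a_i+O(n^{-2})$. Thus $s_i(y)$ falls below its linear interpolant by at most $\tau^2a_i^+/8+o(n^{-2})$. It follows that $s_i(y)\ge-o(n^{-2})$ uniformly on $[0,T_0]$. Since $x_0$ is an interior point of $X$, this gives $\operatorname{dist}(y,X)=o(n^{-2})$.

For the cost, we have
$$g(\bar u)-g(u_n)=\alpha u_n^{\mathsf T}\dot\xi+\frac\alpha2|\dot\xi|^2,\qquad z(y)-z(x_n)=\nabla z(x^*)^{\mathsf T}B\xi+o(|\xi|).$$
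In the first term, $u_n$ may be replaced by $u^*$ at the expense of $O(n^{-3})$ in the integral. We then integrate this term by parts. With (4.5) and (4.10), we obtain
$$\limsup_{n\to\infty}n^2\int_0^{T_0}\omega\big(g(\bar u)-g(u_n)+z(y)-z(x_n)\big)dt\le\frac1{24}\int_0^{T_0}\phi\,\alpha\,\omega|\dot u^*|^2dt+C(T_0)\,\vartheta . \tag{4.11}$$

Now let $\theta:=\mathrm e^{-\gamma T_0/4}$ and $h:=\theta/n$, and suppose $\sqrt{T_0}\,\vartheta<\theta^2$. Continue the partition beyond $T_0$ by $t_{k+1}:=t_k+H(t_k)$ as long as $H(t_k)\le1$. Each such step decreases $\mathrm e^{-\gamma t/2}$ by at least $\gamma h/4$. So at most $4\theta n/\gamma$ dates are added.

For large $n$, all hypotheses of Proposition 3.1 hold with $u=u_n$. Combining (3.4), (4.8), (4.9), and (4.11), and using the monotonicity of $V_N$, we find
$$\limsup_{N\to\infty}N^2(V_N-V)\le\Big(1+\frac{4\theta}\gamma\Big)^2\Big(\frac{Z^3}{24}+C(T_0)\,\vartheta+C\theta^2\Big).$$
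Here $C$ and $\gamma$ do not depend on $T_0$. Letting first $\vartheta\downarrow0$ and then $T_0\to\infty$ gives the upper bound.

*Step 6: Distribution of the dates.* Pass to a subsequence along which the left-hand side of (4.2) tends to some $\kappa$. Let $Z_1:=\int_0^T\Theta_\mu^{1/3}dt$. Apply (4.7) to $[0,T]$ and to $(T,T']$, and let $T'\to\infty$ and $\theta\downarrow0$. With the convention $0/0=0$, this gives
$$Z^3\ge\frac{Z_1^3}{\kappa^2}+\frac{(Z-Z_1)^3}{(1-\kappa)^2}.$$
As a function of $\kappa\in[0,1]$, the right-hand side has the minimum $Z^3$, attained only at $\kappa=Z_1/Z$. #

**Remark 4.1** *Under (A4), $Z>0$ unless $u^*$ is constant. Apart from this case, the order in Theorem 3.1 cannot be improved by any choice of dates. If $c_i^{\mathsf T}B=0$ for all $i$, that is, if no state constraint is of first order, then $\Theta_\mu=\alpha\omega|\dot u^*|^2$ for every $\mu$.*

## 5 Discount-based partitions and a global warming model

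On the infinite time interval, the partition suggested in [8] reads
$$\mathrm e^{-rt_k}=1-\frac k{N+1},\qquad\text{so that}\qquad t_N=\frac{\ln(N+1)}r . \tag{5.1}$$
Suppose that (A4) holds with $q=0$, and that $u^*(t)=u_\infty+\mathrm e^{-\lambda t}v$ with $\lambda>0$ and $v\ne0$. Theorem 4.1 then gives
$$N^2(V_N-V)\to\frac{9\alpha\lambda^2|v|^2}{8(r+2\lambda)^3},$$
and asymptotically optimal dates equidistribute $\mathrm e^{-(r+2\lambda)t/3}$. So (5.1) has the optimal limit distribution exactly if $\lambda=r$. By (4.3), its last cell alone costs at least a positive multiple of $N^{-1-2\lambda/r}$. It therefore misses the order $N^{-2}$ if $\lambda<r/2$.

With state constraints, replacing $r$ in (5.1) by another rate that is fixed in advance does not help.

**Theorem 5.1** *For all $r,K,\kappa>0$, there is a problem with discount rate $r$ that satisfies (A1)–(A3) and for which*
$$V_\Delta-V\ge N^{-\kappa}$$
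*for all sufficiently large $N$ and all partitions with $t_N\le K\ln N$. In this problem, $A$ is Hurwitz, the control is scalar, $g=0$, $z$ is quadratic, and $X$ is a half-space.*

**Proof** Let $0<\rho<\min(1,r,\kappa/(6K))$, and consider
$$\dot x_1=-x_1+x_2,\quad \dot x_2=-x_2+u,\quad \dot x_3=-\rho x_3,\quad \dot x_4=-2rx_4,\qquad x_3(0)=x_4(0)=1 .$$
Let $s:=x_2-(1+\rho)x_1-x_3$, $X:=\{s\ge0\}$, and $z:=(s-x_4)^2$. Then $\dot x_1=\rho x_1+x_3+s$. Every bounded trajectory thus satisfies
$$x_1(t)=-\int_t^\infty\mathrm e^{-\rho(\sigma-t)}(x_3+s)\,d\sigma . \tag{5.2}$$
Conversely, each function $s$ that is bounded together with its first two derivatives defines a trajectory with bounded control through (5.2), $x_2=x_1+\dot x_1$, and $u=x_2+\dot x_2$. Its initial state depends only on $s(0)$ and $\int_0^\infty\mathrm e^{-\rho t}s\,dt$.

Choose the initial state that belongs to $s=x_4=\mathrm e^{-2rt}$. By the intermediate value theorem, $s=\theta+(1-\theta)\mathrm e^{-3rt}$ has the same initial state for some $\theta\in(0,1)$. If $U$ is a sufficiently large interval, the first choice shows (A3) with $V=0$, and the second shows (A2). By (5.2), all admissible controls satisfy
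$$\int_0^\infty\mathrm e^{-\rho t}(s-x_4)\,dt=0 . \tag{5.3}$$

Let $u$ be admissible and constant on $[T,\infty)$, where $T=K\ln N$. In the rest of the proof, $c$ denotes positive constants independent of $u$ and $N$. The function $s(T+\sigma)$ is the sum of $-\mathrm e^{-\rho T}\mathrm e^{-\rho\sigma}$ and a linear combination of $1$, $\mathrm e^{-\sigma}$, and $\sigma\mathrm e^{-\sigma}$. These four functions are linearly independent, and $s\ge0$. Hence $\int_T^{T+1}s\,dt\ge c\,\mathrm e^{-\rho T}$.

Let $f:=(x_4-s)^+$, so that $f\le\mathrm e^{-2rt}$. By (5.3), for large $N$,
$$\int_0^\infty f\,dt\ge\int_0^\infty\mathrm e^{-\rho t}(s-x_4)^+dt\ge c\,\mathrm e^{-2\r
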